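# The Cost of Sharing a Budget: Black-Box LP Solves in Federated Bandits with Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated linear bandits with knapsacks, $M$ clients act for $T$ slots and draw on one budget $B$. Xu, Zheng, Zheng and Wu measure computation by the number of linear programs (LPs) solved, and report $O(Md\log MT)$ solves in dimension $d$. We study how far this count can be reduced when $M\ge2$ clients have their own arm sets, reach them only through an LP solver, and may skip a slot. Once $T$ exceeds a fixed power of $M$, every algorithm with regret at most $T^{3/4}$ with probability $1/2$ needs $\Omega(M\log T/\log M)$ solves in expectation. This holds even for $d=2$, known parameters, no noise and unlimited communication. Conversely, suppose that $T\ge M$ and that a bound $Z\ge1+\mathrm{OPT}/B$ is known. Our algorithm FedPrice then has regret $\tilde O(Zd\sqrt{MT})$ with high probability, using $O((M+d)\log MT)$ solves in expectation. For constant confidence, $2\le d\le M/\log M$ and large $T$, its count falls to $O(M\log T/\log M)$, which matches the lower bound up to an absolute constant.**

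***Index Terms*—federated bandits, bandits with knapsacks, oracle complexity, lower bounds**

## I. Introduction

An advertiser who serves many devices, or a platform that pays many workers, must learn which actions are valuable while spending a single budget. Xu *et al.* [1] model this as Federated Bandits with Knapsacks (FBwK). Since optimization is expensive on a mobile device, they count the LPs that the clients solve. For their algorithm FedUCBwK they report regret $O(d\sqrt{MT}\log(MT)(1+\mathrm{OPT}/B))$ with $O(Md\log MT)$ solves.

We ask how many solves are necessary. The count is meaningful only if a client cannot optimize over its arms for free, so we treat the solver as the only access to the arms. The model of [1] has client-specific contexts, although its analysis uses one context matrix for all clients. We let the contexts differ. This raises three challenges.

The first challenge is to divide the budget. An equal split can lose a factor $M$, and the right split is determined by a price that depends on every client. A lower bound must show that this price is hard to find, even though each solve is exact and returns real numbers.

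The second challenge is to explore with few solves per client. A client needs about $d$ solves merely to span its arm set. To avoid the product $Md$, most clients must confirm with far fewer solves that the others explore on their behalf.

The third challenge is that learning moves the price. Searching for it from scratch after every update would exceed the lower bound. Exploratory pulls also disturb the rate of spending.

Our contributions, for $M\ge2$ clients in the model of Section III, are as follows.

- We construct two-dimensional instances on which regret at most $R$ with probability $1/2$ requires $\frac{M-1}{12}\lfloor\frac{\log(T/5R)}{4\log(10M)}\rfloor$ solves in expectation (Theorem 3). Each digit of the optimal price is split into shares held by all the clients.
- For $T\ge M$ and known $Z\ge1+\mathrm{OPT}/B$, we design FedPrice. For $1/(MT)\le\delta\le1/2$, it has regret $O(Zd\sqrt{MT}\log^3MT)$ with probability $1-\delta$ (Theorem 1). Its expected number of solves (Theorem 2) is
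$$O\Big(\frac{M\log MT}{\log M}+M(\log\log MT)^2+M\log\frac d\delta+d\log MT\Big).$$
- For constant confidence, $2\le d\le M/\log M$ and large $T$, the optimal count is therefore $\Theta(M\log T/\log M)$, with no dependence on $d$ (Corollary 1).

The lower bound needs clients with different contexts. The upper bound also covers identical clients. Compared with [1], it needs $Z$ and has two more logarithmic factors in the regret. We make no claim about privacy or communication cost.

## II. Related Work

**Federated Bandits and Knapsacks** Bandits with knapsacks were introduced in [2]. The algorithms of [3], [4] optimize in every round, and the oracle-based algorithm of [5] makes polynomially many calls in $T$. The penalty parameter $Z$ comes from this line of work. Federated linear bandits [6], [7] focus on communication and have no budget. The closest result to ours is the $O(Md\log MT)$ count of [1], which uses the determinant rule of [8]. We know of no earlier lower bound on this count.

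**Oracle-Efficient Linear Bandits** For one learner without a budget, Ito *et al.* [9] use $\mathrm{poly}(d,\log T)$ linear optimization calls. Kim *et al.* [12] use $O(d\log\log T)$ calls under semi-bandit feedback. Staged Gaussian sampling [13] attains regret $O(d\sqrt T)$ with one call per round. Our exploration step borrows gap-normalized arms from soft elimination [10], Gaussian-width confidence bounds from [11], and doubly exponential epochs from [19]. Like [13], it queries random perturbations of an estimate. The additions here are the sharing of these queries among clients and their coupling with a budget.

**Selection and Resource Allocation** With known parameters, dividing the budget is a separable allocation problem, closely related to selection from sorted lists [14], [15]. The lower bounds there count comparisons or arithmetic operations, so they do not apply to LP solves. A logarithm with a large base also appears in distributed selection [16], where the base is the network diameter. Our price search uses sampling in the manner of Floyd and Rivest [17]. Our hard instances add shares to the nested-interval idea of Nemirovski and Yudin [18].

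## III. Preliminaries

There are $M\ge2$ clients and $T$ slots. Put $N=MT$, $\ell=\log N$ and $b=B/N$, where $0<B\le N$. Client $m$ has a finite set $\mathcal X_m$ of contexts in the unit ball of $\mathbb R^d$. It includes the null arm $0$, which has no reward and no cost. Each client pulls one arm per slot.

**Linear Structure of Rewards and Costs** A pull of $x$ yields reward $\theta^\top x+\eta^r$ and cost $\beta^\top x+\eta^c$, where $\|\theta\|,\|\beta\|\le1$. The noises have mean zero and lie in $[-1,1]$. They are drawn independently across pulls, from a law that depends only on the client and the arm.

**Computation** A *solve* at client $m$ takes any $u,w\in\mathbb R^d$ and $s\ge0$, and returns an optimal solution of
$$\max\{u^\top x:\ x\in\operatorname{conv}\mathcal X_m,\ w^\top x\le s\}.\tag{1}$$
This is the LP of [1] with arbitrary coefficients. The answer is a mixture of at most two arms, together with their contexts. The solver is deterministic, and an algorithm must work under any tie-breaking rule.

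The arm sets are initially unknown. A client may pull only the null arm and the arms that its solver has returned. The computation cost is the total number of solves.

**Communication** Communication is unrestricted and has no latency. In particular, the server sees the answers to all solves.

**Regret** Let $P=\frac1M\sum_m\operatorname{conv}\mathcal X_m$. A point of $P$ is the average of one mixture per client, and we call it a *profile*. To play it, the clients sample their mixtures independently. Let $\tau\le T$ be the number of slots before the first one at whose end the total cost exceeds $B$, with $\tau=T$ if there is no such slot. Then
$$\mathrm{OPT}=N\max\{\theta^\top x:x\in P,\ \beta^\top x\le b\},\qquad \mathrm{Regret}(T)=\mathrm{OPT}-\sum_{t\le\tau}\sum_m\theta^\top x_{t,m}.$$
For identical arm sets, OPT is the benchmark OPT-FED of [1].

## IV. OPT for Heterogeneous Clients

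### A. Penalty Form

OPT does not decompose into equal shares. If $B=T$ and the only non-null arm belongs to one client and has reward and cost $1$, an equal split earns about $T/M$ instead of $T$.

Let $Z\ge1+\mathrm{OPT}/B$ be known. The value $Z=1+N/B$ is always valid. Until the end of Section VI we divide all rewards by $Z$, and we still write $\theta$ for the scaled parameter. OPT and regret keep their original units. Define
$$\mathcal L(x,\lambda)=\theta^\top x+\lambda(b-\beta^\top x),\qquad F(x)=\min_{\lambda\in[0,1]}\mathcal L(x,\lambda),\qquad g(\lambda)=\max_{x\in P}\mathcal L(x,\lambda).$$
Put $v=\mathrm{OPT}/(ZN)$, so that $0\le v\le b$.

If $\beta^\top x=c>b$, then $(b/c)x$ is feasible, and hence $\theta^\top x\le vc/b\le v+c-b$. With the minimax theorem, this gives
$$v=\max_PF=\min_{[0,1]}g.$$
The *loss* $\Delta=v-F$ is convex, $2$-Lipschitz and nonnegative on $P$.

### B. Prices

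Given estimates $\hat\theta,\hat\beta$, define $\hat{\mathcal L},\hat F,\hat g$ in the same way, and let $\hat v=\max_P\hat F=\min_{[0,1]}\hat g$.

A *sweep* at price $\lambda$ asks each client for an arm $x_m(\lambda)$ that maximizes $(\hat\theta-\lambda\hat\beta)^\top x$. It costs $M$ solves with $w=0$. It gives a profile $x(\lambda)$ whose line $\hat{\mathcal L}(x(\lambda),\cdot)$ is tangent to the convex function $\hat g$ at $\lambda$. The slope of this line is $s(\lambda)=\frac1M\sum_ms_m(\lambda)$, where each $s_m(\lambda)=b-\hat\beta^\top x_m(\lambda)$ is nondecreasing.

## V. Design of FedPrice

Each epoch finds a price, plans exploration at that price, and pads the plan so that it spends at the right rate. Two routines find the price.

**Center$(\mu,h)$.** Call a radius $\omega$ *good* if one of the points $\mu\pm\omega$ lies in $[0,1]$ and has $\hat g\le\hat g(\mu)+h$. The radius $2$ is not good, and every radius below $\min\{1/2,h/(1+\|\hat\beta\|)\}$ is good. By bisection on the exponent, find a power of two $\omega$ that is good while $2\omega$ is not. Return $\omega$ and the point $\lambda=\mu\pm\omega/2$ on the good side. By convexity,
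$$\begin{aligned}&\hat g\le\hat g(\mu)+h\ \text{ on }[\lambda-\omega/2,\lambda+\omega/2]\subseteq[0,1],\\&\hat g>\hat g(\mu)+h\ \text{ at each of }\mu\pm2\omega\text{ that lies in }[0,1].\end{aligned}\tag{2}$$

**Clear$(\mu,\epsilon,\Gamma)$.** This routine returns a price $\nu$ and a profile $\hat x$. Let $(\omega,\lambda_0)=\mathrm{Center}(\mu,\Gamma\epsilon)$. If $s(\lambda_0)=0$, return $\lambda_0$ and $x(\lambda_0)$. We describe the case $s(\lambda_0)<0$, since the other case is its mirror image.

Let $\lambda_1=\min\{1,\mu+2\omega\}$. If $s(\lambda_1)<0$, return $\lambda_1$ and $x(\lambda_1)$. Otherwise define
$$\psi_m(\lambda)=\min\Big\{1,\frac{s_m(\lambda)-s_m(\lambda_0)}{M|s(\lambda_0)|}\Big\},\qquad\psi=\sum_m\psi_m.$$
A *bracket* is an interval $[l,r]$ with swept endpoints and $\psi(l)<1\le\psi(r)$. Its *area* is $(r-l)(\psi(r)-\psi(l))$. Start from $[\lambda_0,\lambda_1]$ and repeat the following stage until the area is at most $\omega/(4\Gamma)$. Here $G=\lfloor\sqrt M\rfloor$ and $\eta=M^{-1/8}$.

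1. Let $l=t_0<\dots<t_G=r$ be equally spaced. Draw $G$ clients independently, with probabilities proportional to $\psi_m(r)-\psi_m(l)$, and query each at these prices. Let $\tilde\Psi_i$ be the sample mean of $\frac{\psi_m(t_i)-\psi_m(l)}{\psi_m(r)-\psi_m(l)}$.
2. Put $y=\frac{1-\psi(l)}{\psi(r)-\psi(l)}$. Let $i$ be the last index with $\tilde\Psi_i<y-\eta$, or $0$ if there is none. Let $i'$ be the first index with $\tilde\Psi_{i'}\ge y+\eta$, or $G$ if there is none.
3. Sweep at $t_i,t_{i+1},t_{i'-1},t_{i'}$ and $(l+r)/2$. Keep the smallest bracket.

Finally, return $\nu=l$ and the mixture $\hat x$ of $x(l)$ and $x(r)$ whose line has slope zero.

**Parameters.** Let $C_2$ and then $C_1$ be large absolute constants. Put $\bar\epsilon=C_1d\ell^{3/2}/\sqrt N$ and $A=6d\ell$. We may assume $\bar\epsilon\le2^{-6}$, because otherwise always pulling the null arm meets the regret bound.

Let $\kappa_1=\bar\epsilon^{-1/6}$ and $\kappa_{j+1}=\kappa_j^{2/3}$. Let $J=O(\log\ell)$ be the last index with $\kappa_J\ge2$. Set
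$$\epsilon_j=3\bar\epsilon\kappa_j^6,\qquad n_j=T\kappa_j^{-6},\qquad\rho_j=C_2\sqrt\ell\,\kappa_j^3,\qquad k_j=\Big\lceil\frac{\log(8AJ/\delta)}{\log\kappa_j}\Big\rceil,$$
and $\alpha_1=1/2$, $\alpha_{j+1}=1/(5\kappa_j^2)$. Thus $\epsilon_1=3$, $\epsilon_{j+1}=\epsilon_j/\kappa_j^2$ and $\epsilon_{J+1}=O(\bar\epsilon)$.

At the epoch's price $\lambda$, write $u=\hat\theta-\lambda\hat\beta$ and $\mathrm{gap}_m(x)=u^\top(x_m(\lambda)-x)\ge0$. For a profile $y=\frac1M\sum_my_m$, write
$$\mathrm{gap}(y)=\frac1M\sum_m\mathrm{gap}_m(y_m)=\hat g(\lambda)-\hat{\mathcal L}(y,\lambda).$$

> **Algorithm 1: FedPrice: Probing Client $m$ in Epoch $j$**
>
> For $i=1,2,\dots$, until the passes exceed the failures by $k_j$:
>
> 1. Draw $U$ uniformly from the unit sphere, and set $\xi=\rho_j\sqrt d\,V^{-1/2}U$.
> 2. Find $x\in\mathcal X_m$ maximizing $|\xi^\top x|-\mathrm{gap}_m(x)$. This takes two solves, with objectives $u\pm\xi$.
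> 3. Set $z=\min\{1,(n_j/i)\|x\|_{V^{-1}}^2\}$. The probe *fails* if $z=1$ and *passes* otherwise.
> 4. Plan $w=\lceil\min\{n_j/i,\|x\|_{V^{-1}}^{-2}\}\rceil$ pulls of $x$ by client $m$, and set $V\leftarrow V+wxx^\top$.

> **Algorithm 2: FedPrice: The Central Server**
>
> Start with $V=I$, $\hat\theta=\hat\beta=0$ and $\mu_1=0$. For $j=1,\dots,J+1$:
>
> 1. Let $(\nu,\hat x)=\mathrm{Clear}(\mu_j,\epsilon_j,2/\alpha_j)$. If $j=J+1$, play $\hat x$ until the end.
> 2. Let $(\omega,\lambda)=\mathrm{Center}(\nu,\epsilon_j)$, and sweep at $\lambda$. Let $H$ be the convex hull of $\hat x$ and those profiles $x(\nu\pm2\omega)$ whose price lies in $[0,1]$.
> 3. Run Algorithm 1 for $m=1,\dots,M$ in turn, with the shared matrix $V$.
> 4. Lay out the clients' planned pulls in parallel slots. A client that has finished pulls $x_m(\lambda)$.
> 5. Follow each such slot, with profile $y$, by $q=\lceil8+4\,\mathrm{gap}(y)/\epsilon_j\rceil$ slots of the profile $y'\in H$ that maximizes $\hat F(\frac{y+qy'}{1+q})$. These $1+q$ slots form a *block*, and the blocks form *plan $j$*.
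> 6. Execute plans $1,\dots,j$ afresh. From the pulls in this execution that were planned by Algorithm 1, set $\hat\theta=V^{-1}\sum x\cdot\text{reward}$ and $\hat\beta=V^{-1}\sum x\cdot\text{cost}$.
> 7. Set $\mu_{j+1}=(\lambda+\alpha_j\mu_j)/(1+\alpha_j)$.

Line 5 solves a matrix game of size at most $3\times2$ and does not access the arm sets.

## VI. Theoretical Analysis

We analyze the process as if neither the horizon nor the budget stopped it. The real run is a prefix of this process. We drop the index $j$ when the epoch is fixed.

### A. Regret Analysis

**Theorem 1.** *Let $T\ge M\ge2$, $1/N\le\delta\le1/2$ and $Z\ge1+\mathrm{OPT}/B$. With probability at least $1-\delta$, FedPrice has*
$$\mathrm{Regret}(T)=O\big(Zd\sqrt{MT}\log^3MT\big).$$

We first bound the size of the plans, then analyze the price routines, and then the estimates.

**Lemma 1.** *On every run, the sum of $z$ over all probes of all epochs is at most $A$. In particular, at most $A$ probes fail. Plan $j$ has $O(n_j\ell)$ slots, and $\|\hat\beta\|\le2N$ throughout.*

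*Proof.* Since $T\ge\sqrt N$ and $k_j=O(\ell)$, we have $n_j\ge T\bar\epsilon\ge k_j+2A$.

Suppose that $\sum z\le A$ before some probe. Its index then satisfies $i\le k_j+2A\le n_j$. Both terms in the minimum defining $w$ are at least $1$, so
$$w\le2n_j/i,\qquad z\le w\|x\|^2_{V^{-1}}\le2z.$$
Up to and including this probe, each client has planned at most $2n_j(1+\ell)$ pulls in epoch $j$. The total over all clients and epochs is therefore at most $N^2$. Each probe raises $\log\det V$ by at least $\log(1+z)\ge z/2$. Hence $\sum z\le2d\log(1+N^2)\le A$, which closes the induction.

Comparing the ridge objective at $\hat\beta$ and at $0$ gives $\|\hat\beta\|^2\le\sum\text{cost}^2\le4N^2$.

The maximum in Line 2 of Algorithm 1 is nonnegative, so $\mathrm{gap}_m(x)\le|\xi^\top x|\le\rho\sqrt d\|x\|_{V^{-1}}$. By Cauchy–Schwarz, the $O(n\ell)$ slots in Line 4 of Algorithm 2 satisfy
$$\sum\mathrm{gap}(y)\le\frac{\rho\sqrt d}M\sum w\|x\|_{V^{-1}}\le\frac{\rho\sqrt d}M\sqrt{O(Mn\ell)\cdot2A}=O(n\epsilon).$$
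Padding therefore adds $O(n\ell)$ slots. ∎

**Lemma 2.** *In FedPrice, Center uses $O(M\log\ell)$ solves, and Clear uses $O(M\log\ell+M\log\Gamma/\log M)$ solves in expectation. If $\hat g(\mu)\le\hat v+\Gamma\epsilon$, the output of Clear satisfies $\hat g(\nu)\le\hat F(\hat x)+\epsilon$.*

*Proof.* Center is always called with $h\ge1/N$. By Lemma 1 it bisects over $O(\ell)$ exponents.

Consider the early exits of Clear. If $s(\lambda_0)=0$, then $\hat F(x(\lambda_0))=\hat g(\lambda_0)$. If $s(\lambda_1)<0$, then (2) and convexity force $\lambda_1=1$, and $\hat F(x(1))=\hat g(1)$.

In the remaining case, $\psi(\lambda)\ge1$ holds exactly when $s(\lambda)\ge0$. When $\psi(\lambda)<1$, no term is truncated and $s(\lambda)=-|s(\lambda_0)|(1-\psi(\lambda))$. So $[\lambda_0,\lambda_1]$ is a bracket, of area at most $3\omega M$.

A stage costs $O(M)$ solves and at least halves the area. Each $\tilde\Psi_i$ averages $G$ independent variables in $[0,1]$ with mean $\Psi_i=\frac{\psi(t_i)-\psi(l)}{\psi(r)-\psi(l)}$. For $M$ above an absolute constant, Hoeffding's inequality gives $\max_i|\tilde\Psi_i-\Psi_i|\le\eta$ with probability at least $1/2$. On this event,
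$$\Psi_i<y\le\Psi_{i'},\qquad\Psi_{i'-1}-\Psi_{i+1}\le4\eta.$$
The new bracket then lies in one grid cell or in $[t_{i+1},t_{i'-1}]$. Its area is multiplied by at most $\max\{1/G,4\eta\}=4M^{-1/8}$. A total reduction by $12M\Gamma$ thus takes $O(1+\log\Gamma/\log M)$ stages in expectation. For bounded $M$, halving gives the same bound.

Now assume $\hat g(\mu)\le\hat v+\Gamma\epsilon$. By (2), $\hat v\le\hat g\le\hat v+2\Gamma\epsilon$ within distance $\omega/2$ of $\lambda_0$, so $|s(\lambda_0)|\le4\Gamma\epsilon/\omega$. At termination,
$$|s(l)|(r-l)\le|s(\lambda_0)|\cdot\text{area}\le\epsilon.$$
The tangents at $l$ and at $r$ are therefore both at least $\hat g(l)-\epsilon$ at the point $r$. The line of $\hat x$ is a constant mixture of these tangents, so $\hat F(\hat x)\ge\hat g(l)-\epsilon$. ∎

The next lemma is the reason for exploring at the centered price $\lambda$ instead of at $\nu$.

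**Lemma 3.** *If $\hat g(\nu)\le\hat F(\hat x)+\epsilon$, then $\hat g(\lambda)\le\hat v+2\epsilon$, and the average $\bar y$ of each block of the epoch satisfies $\hat F(\bar y)\ge\hat v-3\epsilon$.*

*Proof.* We have $\hat g(\nu)\le\hat v+\epsilon$ and $\hat F(\hat x)\ge\hat v-\epsilon$. By (2), $\hat g\le\hat v+2\epsilon$ within distance $\omega/2$ of $\lambda$.

The line $\hat{\mathcal L}(y,\cdot)$ lies below $\hat g$ and is at least $\hat v-\mathrm{gap}(y)$ at $\lambda$. Its slope thus has magnitude at most $2(2\epsilon+\mathrm{gap}(y))/\omega$. Fix $t\in[0,1]$ and put $D=|t-\nu|/\omega$. Then
$$\hat{\mathcal L}(y,t)\ge\hat v-2(2\epsilon+\mathrm{gap}(y))(1+D)\ge\hat v-\tfrac12q\epsilon(1+D).$$

If $D\ge2$, take the point $\nu\pm2\omega$ on the side of $t$. By (2), the tangent there has value at least $\hat v+\epsilon$ and outward slope at least $\epsilon/(2\omega)$. Its value at $t$ is at least $\hat v+\epsilon D/2$. If $D<2$, we use $\hat{\mathcal L}(\hat x,t)\ge\hat v-\epsilon$. In both cases,
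$$\max_{y'\in H}\hat{\mathcal L}(y',t)\ge\hat v-2\epsilon+\epsilon D/2.$$

Add $q$ times this inequality to the previous one. The terms in $D$ cancel, and $\max_{y'\in H}\hat{\mathcal L}(\frac{y+qy'}{1+q},t)\ge\hat v-3\epsilon$ for every $t$. The minimax theorem gives one $y'$ that works for all $t$. ∎

Let $\mathrm{err}_j(x)=|(\hat\theta-\theta)^\top x|+|(\hat\beta-\beta)^\top x|$ for the estimates held at the start of epoch $j$.

**Lemma 4.** *With probability at least $1-\delta/2$, for all $j\le J$ and $y\in P$,*
$$\mathrm{err}_{j+1}(y)\le\frac{\epsilon_j+\mathrm{gap}(y)}{10\kappa_j^2},$$
*where the gap is that of epoch $j$.*

*Proof.* Fix an epoch and put $p=1/(2\kappa)$. Call a probe *reliable* if, given the past, it passes with probability at least $p$.

*Every client has a reliable probe.* While a client's probes are unreliable, $(\frac{1-p}p)^{\text{passes}-\text{failures}}$ is a supermartingale. So the client stops without a reliable probe with conditional probability at most $(2p)^k=\kappa^{-k}$.

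This can happen only if its first probe is unreliable. Such a probe fails with probability at least $1/2$, so by Lemma 1 the expected number of these clients is at most $2A$. Hence some client lacks a reliable probe with probability at most $2A\kappa^{-k}\le\delta/(4J)$.

*A tolerance for each client.* Consider the first reliable probe of client $m$. Let $i_m$ be its index and $V_m$ the matrix before it. Define
$$\zeta_m=2\,\mathbb E[z\mid\text{past}]+\frac1M,\qquad a_m=\rho\sqrt{\frac{d\,i_m\zeta_m}n},\qquad\|e\|_m=\max_{x\in\mathcal X_m}\frac{|e^\top x|}{a_m+\mathrm{gap}_m(x)}.$$
With conditional probability at least $p$, this probe finds an arm with $(n/i_m)\|x\|^2_{V_m^{-1}}\le\zeta_m$. This follows from reliability if $\zeta_m\ge1$, and from Markov's inequality otherwise. In that case the maximum in Line 2 is at most $\rho\sqrt d\|x\|_{V_m^{-1}}\le a_m$. Therefore
$$\Pr(\|\xi\|_m\le1\mid\text{past})\ge p.\tag{3}$$

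For $z\in[0,1]$ we have $\mathbb Ee^{-z}\le e^{-\mathbb Ez/2}$. So $\exp\sum(\frac12\mathbb E[z\mid\text{past}]-z)$, taken over the probes of the epoch, is a supermartingale. With probability $1-N^{-4}$, it follows that $\sum_m\zeta_m=O(A)$. We also have $\sum_m\zeta_m\le3M$ and $\sum_mi_m\le Mk+2A$. Thus $(\sum_m i_m)(\sum_m\zeta_m)=O(Md\ell^2)$, and Cauchy–Schwarz gives
$$\frac1M\sum_ma_m=O\Big(\frac{\rho d\ell}{\sqrt{Mn}}\Big)\le\epsilon\tag{4}$$
when $C_1$ is large relative to $C_2$.

*From the probe to the estimates.* Let $W$ be a standard Gaussian vector, and let $\sigma$ be the Lipschitz constant of $W\mapsto\|V_m^{-1/2}W\|_m$. The norm and direction of $W$ are independent, and $\|W\|\le2\sqrt d$ with probability at least $3/4$. So (3) gives
$$\Pr_W\big(\|V_m^{-1/2}W\|_m\le2/\rho\big)\ge p/2.$$
This seminorm dominates the absolute value of a centered Gaussian with variance $\sigma^2$, which forces $\sigma\le4/(\rho p)$. Lemma 7(a) in the Appendix then yields
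$$\mathbb E_W\|V_m^{-1/2}W\|_m\le2/\rho+\sigma\sqrt{2\log(2/p)}=O\big(\sqrt\ell/(\rho p)\big).$$

Condition on everything before Line 6 of Algorithm 2. Then
$$\hat\theta-\theta=V^{-1}\sum x\eta^r-V^{-1}\theta,$$
with fixed contexts, independent noises, and $V=I+\sum xx^\top\succeq V_m$. The second term has seminorm at most $\sigma$. The seminorm of the first is a convex, $\sigma$-Lipschitz function of the noises.

Each noise is the conditional mean of a uniform random sign, and such a sign is the conditional mean of a Gaussian with variance $\pi/2$. Also $V^{-1}(V-I)V^{-1}\preceq V_m^{-1}$. By Jensen's inequality, the first term has mean seminorm at most $\sqrt{\pi/2}\,\mathbb E_W\|V_m^{-1/2}W\|_m$. By Lemma 7(b), with probability $1-N^{-4}$,
$$\|\hat\theta-\theta\|_m=O\big(\sqrt\ell/(\rho p)\big)\le1/(20\kappa^2)$$
when $C_2$ is large. The same holds for $\hat\beta-\beta$.

The resulting bound $\mathrm{err}_{j+1}(x)\le(a_m+\mathrm{gap}_m(x))/(10\kappa^2)$ extends from $\mathcal X_m$ to its convex hull. Averaging over clients and using (4) proves the inequality. A union bound over clients and epochs gives the probability. ∎

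The last lemma provides both the accuracy of the estimates and a starting point for the next price search.

**Lemma 5.** *On the event of Lemma 4, for all $j\le J+1$ and $x\in P$,*
$$\mathrm{err}_j(x)\le\epsilon_j+\alpha_j\big(v-\mathcal L(x,\mu_j)\big).\tag{5}$$
*Moreover, the profile $\hat x$ and all block averages of epoch $j$ have loss at most $10\epsilon_j$.*

*Proof.* For $j=1$, the left side of (5) is at most $2$ and the right side is at least $5/2$.

Assume (5) in epoch $j$. Since $\mathcal L(x,\mu)\ge F(x)$, it implies $|\hat F-F|\le\epsilon+\Delta/2$ on $P$. Consequently,
$$|\hat v-v|\le\epsilon,\qquad\Delta(x)\le2(\hat v-\hat F(x))+4\epsilon.\tag{6}$$

The right side of (5) is nonnegative, so $\mathcal L(x,\mu)\le v+\epsilon/\alpha$. Therefore
$$\hat{\mathcal L}(x,\mu)\le(1-\alpha)\mathcal L(x,\mu)+\alpha v+\epsilon\le v+\epsilon/\alpha\le\hat v+2\epsilon/\alpha.$$
This is the hypothesis of Lemma 2. Lemmas 2 and 3, together with (6), give the loss bounds.

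Now let $j\le J$. By Lemma 3, (5) and (6),
$$\begin{aligned}0\le\epsilon+\mathrm{gap}(y)&\le4\epsilon+v-\mathcal L(y,\lambda)+\mathrm{err}_j(y)\\&\le5\epsilon+(1+\alpha)\big(v-\mathcal L(y,\mu_{j+1})\big)\\&\le(1+\alpha)\big(5\epsilon+v-\mathcal L(y,\mu_{j+1})\big).\end{aligned}$$
The middle step uses that $\mathcal L$ is affine in the price. The last factor is nonnegative, so we may replace $1+\alpha$ by $2$. Substituting into Lemma 4 gives (5) for $j+1$. ∎

*Proof of Theorem 1.* By Lemma 7(c), with probability $1-\delta/2$ the following holds in every prefix of at most $T$ slots. The realized cost and the sum of the pulled arms' mean rewards are within $O(\sqrt{N\ell})$ of the values given by the played profiles.

Let $\bar x$ be the average profile over the first $\tau$ slots, with $\bar x=0$ if $\tau=0$. If $\tau<T$, these slots cost more than $B-2M$. Since $M\le\sqrt N$, in all cases
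$$M(T-\tau)b\le M\tau(\beta^\top\bar x-b)_++O(\sqrt{N\ell}).$$
Using $v\le b$, we obtain
$$\mathrm{Regret}(T)/Z\le M\tau\Delta(\bar x)+O(\sqrt{N\ell}).$$

Replace each profile by the average of its block. Only the last, partial block changes the sum of the profiles, and it does so by a vector of norm at most $2$. Each plan is executed at most $J$ times. Convexity of $\Delta$ and Lemmas 1 and 5 give
$$\tau\Delta(\bar x)\le4+J\sum_{j\le J}O(n_j\ell\epsilon_j)+10T\epsilon_{J+1}=O(J^2\ell T\bar\epsilon).$$
The regret is thus $O(Zd\sqrt N\ell^{5/2}J^2)=O(Zd\sqrt N\ell^3)$. ∎

### B. Computation Cost

**Theorem 2.** *Under the assumptions of Theorem 1, the expected number of solves of FedPrice is*
$$O\Big(\frac{M\log N}{\log M}+M(\log\log N)^2+M\log\frac d\delta+d\log N\Big).$$

*Proof.* We have $\sum_j\log(2/\alpha_j)=O(\ell)$. By Lemma 2, all price searches together cost $O(MJ\log\ell+M\ell/\log M)$ in expectation. This part of Lemma 2 holds whether or not the estimates are accurate.

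By Lemma 1 there are at most $M\sum_jk_j+2A$ probes, each using two solves. The numbers $\log\kappa_j$ decrease geometrically and are at least $\log2$ for $j\le J$. Hence $\sum_jk_j=O(\log(d\ell/\delta))$. ∎

Taking $\delta=1/N$ gives $O((M+d)\log N)$ solves, and the regret bound then also holds in expectation.

The first term in Theorem 2 is caused by the budget. Without one, we set $b=0$ and $\beta=\hat\beta=0$. A single sweep then replaces both price routines, and Lemma 3 holds with $y'=\hat x$. The count becomes $O(M\log(d\ell/\delta)+d\ell)$.

## VII. Lower Bound on the Computation Cost

**Theorem 3.** *Let $M\ge2$, $d\ge2$, $B=MT/4$ and $R\ge1$. Suppose that a randomized algorithm has regret at most $R$ with probability at least $1/2$ on every noiseless instance with the known parameters $\theta=e_1$ and $\beta=e_2$. Then on some such instance its expected number of solves is at least*
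$$\frac{(M-1)L}{12},\qquad L=\Big\lfloor\frac{\log(T/5R)}{4\log(10M)}\Big\rfloor.$$

### A. The Instances

We may assume $L\ge1$. We use only the first two coordinates, so a context is a pair (reward, cost). Put $\gamma=(10M)^{-2}$.

The non-null arms are the leaves $a\in\{-M,\dots,M\}^L$ of a tree, whose internal nodes are the prefixes $a_{<j}$. At each internal node $o$, client $m$ has a *share* $\sigma_m(o)\in\{-1,1\}$. All shares are independent and uniform.

For any leaf or prefix, let $p(a)=\sum_j\gamma^ja_j$. For a leaf, let $\chi_{m,j}(a)=a_j-M\sigma_m(a_{<j})$, and define
$$q_m(a)=\sum_{j=1}^L\gamma^j\chi_{m,j}(a),\qquad f_m(a)=\sum_{j=1}^L\gamma^j\Big(\tfrac12\gamma^ja_j^2+p(a_{<j})\chi_{m,j}(a)\Big).$$
The context of arm $a$ at client $m$ is
$$x_{m,a}=\Big(\tfrac14+\tfrac12q_m(a)-f_m(a),\ \ \tfrac14+q_m(a)\Big).$$
Each of $|p|,|q_m|,|f_m|$ is at most $1/50$, so the contexts lie in the unit ball. The context $x_{m,a}$ depends only on client $m$'s shares along the path to $a$.

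**Lemma 6.** *For every client and every leaf $u$, arm $u$ maximizes reward minus $\lambda_u$ times cost, where $\lambda_u=\frac12-p(u)$. Every other arm, including the null arm, is worse by at least $\gamma^{2L}/4$.*

*Proof.* The objective at leaf $a$ equals $\frac18+\frac14p(u)-\sum_it_i(a)$, where
$$t_i(a)=\gamma^i\Big(\tfrac12\gamma^ia_i^2-\big(p(u)-p(a_{<i})\big)\chi_{m,i}(a)\Big).$$
Since $\sum_it_i(a)=f_m(a)-p(u)q_m(a)$, the objective exceeds $0.09$. The null arm has value $0$.

Let $a$ first differ from $u$ at position $j$. The terms with $i<j$ agree. Write $p(u)-p(u_{<j})=\gamma^j(u_j+\vartheta)$, where $|\vartheta|\le2M\gamma$. Then
$$t_j(a)-t_j(u)=\gamma^{2j}\big(\tfrac12(a_j-u_j)^2-\vartheta(a_j-u_j)\big)\ge\gamma^{2j}\big(\tfrac12-4M^2\gamma\big).$$

For $i>j$, both $|p(u)-p(a_{<i})|$ and $|p(u)-p(u_{<i})|$ are at most $3M\gamma^j$. So $|t_i(a)|$ and $|t_i(u)|$ are at most $7M^2\gamma^{i+j}$, and all these terms together contribute at most $15M^2\gamma^{2j+1}$. The total difference is at least $\gamma^{2j}(\frac12-\frac{19}{100})\ge\gamma^{2L}/4$. ∎

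Define the *hidden leaf* $a^*$ recursively by
$$a_j^*=\sum_m\sigma_m(a^*_{<j}).$$
Then $\sum_m\chi_{m,j}(a^*)=0$ for every $j$. If all clients pull $a^*$ in every slot, they spend exactly $B$.

### B. Proof of Theorem 3

*Every client must find the hidden leaf.* Let $h_m$ be client $m$'s maximum in Lemma 6 for $u=a^*$. Pulling $a^*$ everywhere is feasible and attains the dual bound, so
$$\mathrm{OPT}=\lambda_{a^*}B+T\sum_mh_m.$$
Treat the slots after termination as null pulls. The counted pulls cost at most $B$. So the regret is at least the sum, over all $MT$ pulls, of the shortfall from $h_m$. If one client never receives $a^*$ from its solver, Lemma 6 makes the regret at least $T\gamma^{2L}/4>R$. Hence, with probability at least $1/2$, every client receives $a^*$.

*A solve reveals at most three paths.* The prices $\lambda_u$ strictly decrease in the lexicographic order of $u$. By Lemma 6, all arms are vertices of the polygon $\operatorname{conv}\mathcal X_m$. Their cyclic order is the null arm followed by the leaves in lexicographic order, whatever the shares are.

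Let the solver return the lexicographically largest optimal point of (1). This is an extreme point of the polygon cut by a half-plane. It is therefore a vertex of the polygon or lies inside an edge. In the first case we reveal client $m$'s shares along the paths to that vertex and to its two neighbors. In the second case we reveal them along the paths to the edge's two endpoints. The null arm has no path.

The revealed shares determine the polygon near the returned point. Lexicographic optimality over a convex set is a local property, so every assignment that agrees on these shares gives the same answer. Pulls give no further information. By induction, given the algorithm's randomness and everything revealed so far, the unrevealed shares remain independent and uniform.

*A solve makes constant expected progress.* Order the solves sequentially. For a solve at client $m$, call an internal node *open* if some other client's share there is still unrevealed. The *score* of the solve is the number of open nodes that lie both on the path to $a^*$ and on a path revealed by this solve.

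Condition on the history and on all shares of client $m$. This fixes the revealed paths and leaves the other clients' unrevealed shares independent and uniform. Take one revealed path, with open nodes $o_1,o_2,\dots$ from the root downward. For $o_{k+1}$ to lie on the path to $a^*$, the sum of the shares at each of $o_1,\dots,o_k$ must equal a prescribed digit. These events are independent, and each has probability at most $1/2$.

One path thus contributes at most $\sum_{k\ge0}2^{-k}=2$ in expectation. A solve has conditional expected score at most $6$, and so
$$\mathbb E[\text{total score}]\le6\,\mathbb E[\text{number of solves}].$$

If every client receives $a^*$, all $M$ shares are revealed at each of its $L$ internal nodes. The first $M-1$ shares at each node are revealed while that node is open. The total score is then at least $(M-1)L$.

This happens with probability at least $1/2$, so the expected number of solves is at least $(M-1)L/12$. Some fixed choice of shares attains this average. ∎

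**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $M\ge2$, $2\le d\le M/\log M$, and*
$$\log T\ge C\log M\cdot\big((\log\log T)^2+\log d\big).$$
*Among algorithms that are given $Z$ and meet the regret bound of Theorem 1 with probability at least $1/2$, the optimal worst-case expected number of solves is $\Theta(M\log T/\log M)$.*

*Proof.* For $\delta=1/2$, the first term of Theorem 2 dominates under these conditions. On the instances of Theorem 3, $Z=5$ is valid. For large $C$, the regret bound is then at most $T^{3/4}$, and $L=\Omega(\log T/\log M)$. ∎

## VIII. Conclusion

We studied the number of black-box LP solves needed by heterogeneous clients that share one budget. For $T\ge M$ and a known bound on $\mathrm{OPT}/B$, the factor $Md$ in the count of [1] can be replaced by $M+d$, at a polylogarithmic cost in regret. For constant confidence, $2\le d\le M/\log M$ and long horizons, the optimal count is $\Theta(M\log T/\log M)$. In that regime, agreeing on a price when the parameters are known already costs as much, up to a constant, as the whole learning problem. The exact count for short horizons, for larger $d$, and for several budgets is not settled here.

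## Appendix

We use the following standard inequalities. Parts (a) and (b) are Theorems 5.6 and 6.10 of [20], the latter rescaled. Part (c) is the Azuma–Hoeffding inequality.

**Lemma 7.** *Let $t>0$, and let $f$ be $\sigma$-Lipschitz in the Euclidean norm.*

*(a) If $W$ is a standard Gaussian vector, then $\Pr(f(W)\le\mathbb Ef(W)-t)\le e^{-t^2/(2\sigma^2)}$.*

*(b) If $f$ is also convex and $X$ has independent coordinates in $[-1,1]$, then $\Pr(f(X)>\mathbb Ef(X)+t)\le e^{-t^2/(8\sigma^2)}$.*

*(c) If $Y_0,\dots,Y_n$ is a martingale with increments bounded by $c$, then $\Pr(|Y_n-Y_0|\ge t)\le2e^{-t^2/(2nc^2)}$.*
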